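# Limits of RKHS-SHAP: Sharp Minimax Asymptotics for Observational Shapley Values of RBF Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational Shapley values depend on the unknown distribution of the features. RKHS-SHAP estimates them for kernel models without fitting densities or assuming a form for that distribution. We determine how accurate any distribution-free method can be as the number of features $d$ grows. The model is known and lies in the unit ball of the RBF kernel with squared lengthscale $d/m$, for fixed $0<m\le1$. The loss is $d$ times the root-mean-square error per feature, which bounds the expected $\ell_1$ error of the explanation. For binary features and $2^{\gamma d}$ samples, $0<\gamma\le1$, we find the exact limit of the minimax risk. It follows that a small fixed error $\varepsilon$ takes
$$2^{\left(\exp(-2e^{m/2}\varepsilon/\sqrt m)+o(1)\right)d}$$
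samples, even for a single linear model. For features in $[-1,1]$, the minimax risk is $(\sqrt m/2+o(1))\ln d$ at every sample size. Explicit estimators attain both limits.

## 1 Introduction

Shapley values explain a prediction by dividing it among the input features. Their observational version averages missing features under the conditional distribution of the data. This respects dependence between features, but it makes the explanation a quantity that has to be learnt from a sample.

For kernel methods, Chau, Hu, Gonzalez and Sejdinovic [1] proposed RKHS-SHAP, which estimates the required conditional expectations by mean embeddings. They argue that this avoids the harder problem of density estimation and needs no assumption on the feature distribution. Their analysis leaves three questions open. (1) How accurate can an assumption-free method be? (2) How much data is saved by avoiding density estimation? (3) What should a method report for a coalition about which the sample says nothing?

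We answer these questions asymptotically for the unit ball of the RBF kernel with squared lengthscale $d/m$, where $0<m\le1$ is fixed. This range contains the median heuristic for independent balanced binary features. The loss is $d$ times the root-mean-square error per feature, in the worst case over models and distributions. Our contributions are as follows.

**1.** For binary features and $\log_2 n/d\to\gamma\in(0,1]$, we prove that the minimax risk converges to
$$\Psi_m(\gamma)=\frac{\sqrt m}{2}\,\max_{0\le v\le1}\;e^{-mv/2}\,\ln_+\frac{\mathsf H(v)}{\gamma},\tag{1}$$
where $\mathsf H(v)$ is the entropy in bits of a random sign with variance $v$. For small errors this gives the exact exponent of the sample complexity. As the error tends to zero, the exponent tends to that of learning the whole distribution.

**2.** We give an estimator that attains (1). On a coalition with too few matching samples, it reports the midpoint of the prediction and an unbiased reconstruction of the prediction. Its squared error there is given by an identity that holds for every distribution.

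**3.** For features in $[-1,1]$, we prove that the minimax risk is $(\sqrt m/2+o(1))\ln d$ uniformly in the sample size. An estimator that ignores the sample attains it.

Section 2 defines the problem and reviews earlier work. Section 3 treats binary features and Section 4 continuous ones. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Background Materials

**Notation.** Let $D=\{1,\dots,d\}$, and let $X\sim P$ take values in $\mathcal X\subseteq\mathbb R^d$. We write $\ln_+=\max(\ln,0)$. For a random vector $W\in\mathbb R^d$, put
$$\|W\|_*=\big(d\,\mathbb E\|W\|_2^2\big)^{1/2}\ \ge\ \mathbb E\|W\|_1 .$$
The entropy function in (1) has the expansion
$$\mathsf H(v)=1-\frac1{\ln2}\sum_{j\ge1}\frac{(1-v)^j}{2j(2j-1)},\tag{2}$$
so it is continuous, increasing and concave on $[0,1]$.

### 2.1 The Shapley Value

The Shapley value [2] of a game $g:2^D\to\mathbb R$ is the vector with entries
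$$\phi_i(g)=\frac1d\sum_{S\subseteq D\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big(g(S\cup i)-g(S)\big).$$
The observational game of a model $f$ at $x$ is $\nu_x(S)=\mathbb E[f(X)\mid X_S=x_S]$. We call $\phi(\nu_x)$ the observational Shapley values (OSVs). The interventional game uses $\mathbb E f(x_S,X_{S^c})$ instead.

**Definition 1.** An estimator $\hat\phi$ receives the model $f$, a sample of $n$ independent points from $P$, and a further independent point $X\sim P$ to be explained. The minimax risk is
$$\mathcal R_{n,d}(\mathcal X)=\inf_{\hat\phi}\ \sup_{\|f\|_{\mathcal H_k}\le1}\ \sup_{P\text{ on }\mathcal X}\ \|\hat\phi-\phi(\nu_X)\|_* .$$

Running time is unrestricted. The definition covers RKHS-SHAP with any choice of hyperparameters. The scaling reflects the fact that $d$ attributions share one bounded prediction: risk $\varepsilon$ means an error of $\varepsilon/d$ per feature.

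**Slices of the Shapley value.** For $0<t<1$, let $S_t$ contain each feature independently with probability $t$, independently of all other randomness. Put
$$\zeta_i=\frac{\mathbb 1\{i\in S_t\}}{t}-1,\qquad u=\frac{1-t}{t}.$$
The $\zeta_i$ are independent, with mean $0$ and variance $u$. The *slice* of $g$ at $t$ is the vector
$$(\nabla_tg)_i=\mathbb E[g(S_t\cup i)-g(S_t\setminus i)]=\frac{\mathbb E[g(S_t)\zeta_i]}{1-t},$$
where the expectations are over $S_t$. Constant games have zero slices. Owen's formula [3] and Bessel's inequality give
$$\phi(g)=\int_0^1\nabla_tg\,dt,\qquad \|\nabla_tg\|_2^2\le\frac{\mathbb E\,g(S_t)^2}{t(1-t)}.\tag{3}$$

**Related work on estimating OSVs.** Miftachov, Keilbar and Härdle [4] obtain the minimax squared-error rate $n^{-4/(4+d)}$ for Shapley curves. They fix $d$, treat the regression function as unknown, and assume a smooth density bounded away from zero. Whitehouse, Sawarni and Syrgkanis [5] study inference and learning for SHAP, and Gnasso [6] studies inference for global conditional importance. In our problem $f$ is known, $P$ is unrestricted and $d$ grows.

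The closest antecedent of our lower bounds is due to Sundararajan and Najmi [7, Remark 3.2]. They note that all attributions become equal when every single feature identifies the point. We use points that are identified once a prescribed fraction of the features is seen.

**Related work on computing Shapley values.** Van den Broeck et al. [8] prove #P-hardness under empirical distributions. Mohammadi et al. [9, 10] give fast algorithms for product games, including the game that removes a feature by replacing its kernel factor with $1$. We borrow this removal operation. Those works concern computation for a given game, while our lower bounds concern the information in the sample.

### 2.2 Kernel Methods

Throughout, $\mathcal H_k$ is the reproducing kernel Hilbert space (RKHS) on $\mathcal X$ of
$$k(x,x')=\exp\big(-\|x-x'\|_2^2/2l^2\big),\qquad l^2=d/m,\qquad 0<m\le1\text{ fixed}.$$
For independent balanced signs, the median squared distance is about $2d$. The two usual conventions for the median heuristic therefore give $m=1/2$ and $m=1$. The feature map is $\bigotimes_i\psi_{x_i}$, and $\|f\|_{\mathcal H_k}\le1$ implies $|f|\le1$. A function in the RKHS on a subset of $\mathbb R^d$ extends to any larger domain with the same norm [11].

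**The kernel on binary features.** Put $\rho=\tanh(m/d)$, so that $d\rho\le m$ and $d\rho\to m$. On $\{-1,1\}$ each kernel factor equals $(1+\rho x_ix_i')/(1+\rho)$. Hence
$$\Big\|\sum_{U\subseteq D}c_U\prod_{i\in U}x_i\Big\|_{\mathcal H_k}^2=(1+\rho)^d\sum_U c_U^2\,\rho^{-|U|}.\tag{4}$$
We identify the RKHS of one feature with $\mathbb R^2$ and set
$$\psi_{\pm1}=\frac{(1,\pm\sqrt\rho)}{\sqrt{1+\rho}},\qquad \chi_{\pm1}=\frac{(-\sqrt\rho,\pm1)}{\sqrt{1+\rho}},\qquad \psi_\circ=(\sqrt{1+\rho},0).$$
The vector $\psi_\circ$ is the constant function $1$. For $y=\pm1$, the pair $\psi_y,\chi_y$ is orthonormal and $\psi_y-\psi_\circ=\sqrt\rho\,\chi_y$. For every $x$, the vectors
$$\xi_{x,U}=\bigotimes_{i\in U}\chi_{x_i}\otimes\bigotimes_{i\notin U}\psi_{x_i},\qquad U\subseteq D,$$
are therefore an orthonormal basis of $\mathcal H_k$.

## 3 The minimax risk for binary features

In this section $\mathcal X=\{-1,1\}^d$ and $\|f\|_{\mathcal H_k}\le1$. We first build the estimator, then state the main theorem, and finally describe the hard distributions.

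**Reconstructing a prediction from a coalition.** We apply inverse-probability weighting [12] to each factor of the feature map:
$$h_t(S_t,x)=\Big\langle f,\ \bigotimes_{i\in D}\big(\psi_{x_i}+\zeta_i(\psi_{x_i}-\psi_\circ)\big)\Big\rangle.\tag{5}$$
For $i\notin S_t$ the factor is $\psi_\circ$, so $h_t(S,x)$ depends on $x$ only through $x_S$. Define also
$$G_i(x)=\sqrt\rho\,\langle f,\xi_{x,\{i\}}\rangle .$$
This is the amount by which $f(x)$ falls when the $i$th kernel factor is replaced with $1$.

**Proposition 2 (Reconstruction error).** *Fix $x$ and write $h_t(S_t,x)-f(x)=\langle\zeta,G(x)\rangle+r$. If $u\rho\le1$, then*
$$\mathbb E\big(h_t-f(x)\big)^2=u\|G(x)\|_2^2+\mathbb Er^2\le u\rho,\qquad \mathbb Er^2\le(u\rho)^2,\qquad \mathbb E\langle\zeta,G(x)\rangle^4\le\rho^2/t^3 .$$

Conditional expectation is the best predictor in mean square. Comparing it with $h_t$ and with $0$ gives, for every $P$ and $t$,
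$$V(t):=\mathbb E\big(f(X)-\nu_X(S_t)\big)^2\le\min(1,u\rho).\tag{6}$$

The reconstruction also locates the unknown value function on a known sphere. The following identity is Thales' theorem in $L^2$, known in numerical analysis as the hypercircle identity [13].

**Proposition 3 (Midpoint identity).** *Let $F$ and $h$ be square integrable, with $h$ measurable with respect to a $\sigma$-field $\mathcal G$. Then*
$$\mathbb E\Big[\Big(\frac{F+h}2-\mathbb E[F\mid\mathcal G]\Big)^2\,\Big|\,\mathcal G\Big]=\frac14\,\mathbb E\big[(F-h)^2\mid\mathcal G\big].$$

**The midpoint estimator.** For $4\le n\le 2^d$, put $b=\log_2n$, $M=\lceil b\rceil$ and $t_1=b/(2d)$. Call $S$ *rare* at $x$ if fewer than $M$ sample points agree with $x$ on $S$. Define
$$\hat\nu_{x,t}(S)=\begin{cases}\text{the mean of }f\text{ over the matching sample points},&S\text{ not rare},\\ \tfrac12\big(f(x)+h_t(S,x)\big),&S\text{ rare},\ t>t_1,\\ 0,&S\text{ rare},\ t\le t_1,\end{cases}$$
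and report
$$\hat\phi(x)=\int_0^1\nabla_t\hat\nu_{x,t}\,dt.\tag{7}$$

**Theorem 4 (Minimax risk, binary features).** *Fix $0<m\le1$. Let $d,n\to\infty$ with $n\le2^d$ and $\log_2n/d\to\gamma$.*

*(a) If $\gamma>0$, then $\mathcal R_{n,d}(\{-1,1\}^d)\to\Psi_m(\gamma)$, as defined in (1).*

*(b) If $\gamma=0$, then*
$$\mathcal R_{n,d}(\{-1,1\}^d)=\Big(\frac{\sqrt m}2+o(1)\Big)\ln\frac d{\log_2n}.$$

*In both cases the estimator (7) attains these asymptotics.*

The maximum in (1) expresses a trade-off. Suppose that the features have average variance $v$. The sample then resolves coalitions up to the fraction $t=\gamma/\mathsf H(v)$. Each larger slice costs an error of $\sqrt m\,e^{-mv/2}/(2t)$. More variable features hide more coalitions, but they also force a model of unit norm to be flatter on the data.

**Corollary 5 (Sample complexity).** *Fix $0<m\le1$ and $0<\varepsilon<e^{-m/2}/(2\sqrt m\ln2)$. The least $n$ with $\mathcal R_{n,d}(\{-1,1\}^d)\le\varepsilon$ satisfies*
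$$\lim_{d\to\infty}\frac{\log_2n}{d}=\exp\Big(-\frac{2e^{m/2}}{\sqrt m}\,\varepsilon\Big).$$
*The limit is the same if the loss is replaced by $\mathbb E\|\cdot\|_1$. For either loss, it is also the same if the unit ball is replaced by the single model of unit norm that is a positive multiple of $\sum_ix_i$.*

For $m=1/2$, the corollary covers $\varepsilon<0.79$. Errors of $0.5$, $0.1$ and $0.01$ correspond to exponents of about $0.16d$, $0.70d$ and $0.96d$. Learning an arbitrary $P$ to fixed small total variation error takes $\Theta(2^d)$ samples. Avoiding density estimation thus saves only a fraction $O(\varepsilon)$ of the exponent.

The difficulty is specific to conditioning. On the same class and in the same loss, the empirical interventional estimator has risk at most $4/\sqrt n$ (Appendix A.1).

### 3.1 Hard distributions

**A distribution whose large coalitions matter.** Fix $\alpha,v\in(0,1]$ and $0<\tau<1/2$. Let $A\subseteq D$ have size $a=\lceil\alpha d\rceil$, and put $c=\sqrt{1-v}$. Draw $Z$ from the density $\tau^{-1}\cos^2(\pi z/2\tau)$ on $[-\tau,\tau]$. Given $Z$, draw independent signs, with mean $Z$ on $A$ and mean $c$ elsewhere. Call the resulting law $P_0$.

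Take the model
$$f_0(x)=C_0\Big(\frac1a\sum_{i\in A}x_i\Big)\prod_{i\notin A}(1+\rho cx_i),$$
with $C_0>0$ chosen to give unit norm. Let $\nu_x^0$ be its observational game under $P_0$. We measure errors with the seminorm
$$\|y\|_A=\sqrt{d/a}\,\sum_{i\in A}|y_i|\ \le\ \sqrt d\,\|y\|_2 .$$

**Proposition 6 (Contribution of large coalitions).** *Let $I=\pi^2/\tau^2$. There are numbers $K_d\to\sqrt m\,e^{-m(v+\alpha(1-v))/2}$ such that, for $X\sim P_0$ and all $0\le t_0<1$,*
$$\mathbb E\Big\|\int_{t_0}^1\nabla_t\nu^0_X\,dt\Big\|_A\ge(1-\tau^2)\,K_d\,\ln\frac{a+I}{t_0a+I}.$$

**Hiding that contribution.** We move half of the mass of $P_0$ onto about $n^{1+\tau}$ random atoms drawn from $P_0$. A large coalition identifies an atom, so the corresponding slices vanish at atoms. At other points they remain. The sample cannot tell whether the point being explained is an atom, so every estimator loses half of this contribution.

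## 4 Continuous features

A real-valued feature can identify an atom through its low-order digits. All nonempty coalitions can then be hidden from any finite sample.

**Theorem 7 (Minimax risk, bounded real features).** *Fix $0<m\le1$. As $d\to\infty$, uniformly over $n\ge1$,*
$$\mathcal R_{n,d}([-1,1]^d)=\Big(\frac{\sqrt m}2+o(1)\Big)\ln d .$$
*An estimator that does not use the sample has risk at most $\frac{\sqrt m}2\ln d+O(1)$.*

The hard distribution depends on $n$, so the theorem is compatible with consistency for each fixed $P$. It shows that a uniform accuracy guarantee for observational RKHS-SHAP has to restrict the distribution.

## 5 Conclusion, limitations, and future directions

We found the asymptotic distribution-free risk of estimating OSVs, including its constant, for RBF models with squared lengthscale $d/m$ and $0<m\le1$. Binary features require exponentially many samples, with an explicit exponent. For bounded real features, the sample does not improve the leading term.

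The results are worst-case and asymptotic, and we give no rates for the $o(1)$ terms. They do not contradict good performance on structured data. We also do not determine whether a tuned conditional mean embedding attains (1). The lower-bound proofs work for every fixed $m>0$, but we leave the exact risk for $m>1$ open. Larger finite alphabets are another natural next case.

## A Proofs

We repeatedly use the following consequence of (3) and Minkowski's inequality. For random games $g_t$,
$$\Big\|\int\nabla_tg_t\,dt\Big\|_*\le\int\sqrt{\frac{d\,\mathbb E\,g_t(S_t)^2}{t(1-t)}}\,dt.\tag{8}$$
It also holds with all expectations conditioned on a variable independent of $S_t$. Two elementary bounds go with it:
$$\sqrt{\frac{d\,u\rho}{t(1-t)}}\le\frac{\sqrt m}{t},\qquad\int_0^y\frac{dt}{\sqrt{t(1-t)}}\le\pi\sqrt y\quad(0\le y\le 1).\tag{9}$$

### A.1 Proofs of Propositions 2 and 3

**Proposition 2.** Expanding (5) gives
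$$h_t-f(x)=\sum_{U\ne\varnothing}\rho^{|U|/2}\langle f,\xi_{x,U}\rangle\prod_{i\in U}\zeta_i .$$
The products of the $\zeta_i$ are orthogonal, with second moments $u^{|U|}$. Therefore
$$\mathbb E(h_t-f(x))^2=\sum_{U\ne\varnothing}(u\rho)^{|U|}\langle f,\xi_{x,U}\rangle^2 .$$
The terms with $|U|=1$ sum to $u\|G(x)\|_2^2$, and the others sum to $\mathbb Er^2$. Parseval's identity gives both second-moment bounds, as well as $\|G(x)\|_2^2\le\rho$. Finally, $\mathbb E\zeta_i^4=u(u^2-u+1)$, so
$$\mathbb E\langle\zeta,G\rangle^4\le(\mathbb E\zeta_1^4+3u^2)\|G\|_2^4\le u(1+u)^2\rho^2\le\rho^2/t^3.\qquad\square$$

**Proposition 3.** With $\nu=\mathbb E[F\mid\mathcal G]$,
$$\Big(\frac{F+h}2-\nu\Big)^2-\Big(\frac{F-h}2\Big)^2=(F-\nu)(h-\nu).$$
The right side has conditional mean zero. $\square$

**The interventional comparison.** Let $y^{\oplus i}$ be $y$ with its $i$th sign flipped. Since $\psi_1+\psi_{-1}=2\psi_\circ/(1+\rho)$,
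$$f(y)-f(y^{\oplus i})=\frac{2}{1+\rho}\big(\rho f(y)+G_i(y)\big).$$
The vector of these differences has Euclidean norm at most $2(m+\sqrt m)/\sqrt d\le4/\sqrt d$. By Owen's formula, the same bound holds for the Shapley vector of $S\mapsto f(x_S,z_{S^c})$, for any $x$ and $z$. Given $x$, the empirical interventional estimator is an unbiased average of $n$ independent vectors of this kind. Its risk is thus at most $4/\sqrt n$.

### A.2 Proof of Theorem 4: upper bounds

We first prove three auxiliary results. We then reduce the error to large rare coalitions, which proves (b). For (a), we condition on a few random features and treat each conditional law according to its variance.

**Proposition A.1 (Counting rare patterns).** *For fixed $S$ and $\mathcal A\subseteq\{-1,1\}^S$,*
$$\Pr(X_S\in\mathcal A,\ S\text{ is rare at }X)\le M|\mathcal A|/n .$$

*Proof.* Consider $X$ together with the $n$ sample points. At most $M|\mathcal A|$ of these points have a pattern that lies in $\mathcal A$ and occurs at most $M$ times. The $n+1$ points are exchangeable. $\square$

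The next result is a form of the pinning lemma [14, 15].

**Proposition A.2 (Pinning).** *For every $P$ there is $s\in(0,d^{-1/2})$ with the following property. If $T$ is distributed as $S_s$ and is independent of $X$, then*
$$\mathbb E\|\operatorname{Cov}(X\mid T,X_T)\|_F^2\le d^{3/2}.$$

*Proof.* For fixed $T$, put $g(T)=\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid X_T)\in[0,d]$. For $i\notin T$, let
$$\delta=\mathbb E[X\mid X_{T\cup i}]-\mathbb E[X\mid X_T].$$
Then $g(T)-g(T\cup i)=\mathbb E\|\delta\|_2^2$. The $i$th column of $\operatorname{Cov}(X\mid X_T)$ is $\mathbb E[\delta X_i\mid X_T]$, whose mean squared norm is at most $\mathbb E\|\delta\|_2^2$. The columns indexed by $T$ vanish. Hence, for $T\sim S_s$,
$$-\frac{\partial}{\partial s}\mathbb Eg(T)=\sum_i\mathbb E[g(T\setminus i)-g(T\cup i)]\ge\mathbb E\|\operatorname{Cov}(X\mid T,X_T)\|_F^2 .$$
Apply the mean value theorem on $[0,d^{-1/2}]$. $\square$

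**Proposition A.3 (Variable features force flat models).** *Let $X\in\{-1,1\}^d$ have covariance $\Sigma$, and put $v=\operatorname{tr}\Sigma/d$. If $m\le1$ and $\|f\|_{\mathcal H_k}\le1$, then*
$$d\,\mathbb E\|G(X)\|_2^2\le m\,e^{4m/d}\Big(e^{-mv}+\sqrt{3\|\Sigma\|_F/d}\Big).$$

*Proof.* Let $\Pi_x$ be the orthogonal projection onto the span of the $\xi_{x,\{i\}}$, so that $\|G(x)\|_2^2=\rho\|\Pi_xf\|^2$. Put $\theta=e^{-2m/d}=(1-\rho)/(1+\rho)$. For $y=\pm1$,
$$\langle\psi_y,\psi_{-y}\rangle=\theta,\qquad\langle\chi_y,\chi_{-y}\rangle=-\theta,\qquad\langle\chi_y,\psi_{-y}\rangle=-\sqrt{1-\theta^2}.$$

Suppose that $x$ and $x'$ differ in $j$ coordinates. The matrix with entries $\langle\xi_{x,\{i\}},\xi_{x',\{i'\}}\rangle$ is block diagonal. On the agreeing coordinates it is $\theta^j\,\mathrm{Id}$. On the others it is
$$\theta^{j-2}\big((1-\theta^2)\mathbf 1\mathbf 1^\top-\mathrm{Id}\big).$$
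Put $z=2mj/d=m(1-\langle x,x'\rangle/d)$. Since $\theta^j=e^{-z}$ and $j(1-\theta^2)\le2z$,
$$\|\Pi_x\Pi_{x'}\|\le\theta^{-2}\kappa(z),\qquad\kappa(z):=e^{-z}\max(1,2z-1).$$

Let $X'$ be an independent copy of $X$, and let $q=\mathbb E\|\Pi_Xf\|^2=\langle f,\mathbb E\Pi_Xf\rangle$. By Cauchy–Schwarz,
$$q^2\le\|\mathbb E\Pi_Xf\|^2=\mathbb E\langle\Pi_Xf,\Pi_{X'}f\rangle\le\big(\mathbb E\|\Pi_X\Pi_{X'}\|^2\big)^{1/2}q .$$
Thus $q\le\theta^{-2}(\mathbb E\kappa(z)^2)^{1/2}$, where $z$ is now computed from $X$ and $X'$.

We have $\mathbb Ez=mv\le1$, so $\kappa(\mathbb Ez)=e^{-mv}$. With $\mu=\mathbb EX$,
$$\operatorname{Var}\langle X,X'\rangle=\|\Sigma\|_F^2+2\mu^\top\Sigma\mu\le3d\|\Sigma\|_F .$$
The function $\kappa$ is $1$-Lipschitz on $[0,\infty)$. Hence $(\mathbb E\kappa(z)^2)^{1/2}\le e^{-mv}+\sqrt{3\|\Sigma\|_F/d}$. Multiplying the bound on $q$ by $d\rho\le m$ finishes the proof. $\square$

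**Reduction to large rare coalitions.** Fix an arbitrary sequence of pairs $(f,P)$, one for each $d$. It suffices to bound the error along every such sequence. Split $\hat\nu_{X,t}-\nu_X$ according to the three cases in the definition of $\hat\nu_{X,t}$.

Given which sample points match $X$ on $S$, those points are independent draws from the conditional law. The non-rare part therefore has mean square at most $V(t)/M$. Use (6), (8) and (9), splitting the integral at $1/d$. This part contributes at most
$$(\pi+\sqrt m\ln d)/\sqrt M .$$
This is $o(1)$ in case (a). It is $o(\ln(d/b))$ in case (b), because $\ln d=\ln(d/b)+\ln b$.

For $t\le t_1$, Proposition A.1 gives
$$\Pr(S_t\text{ is rare})\le M(1+t)^d/n\le Me^{b/2}2^{-b}\le Me^{-b/6}.$$
The rare part with $t\le t_1$ therefore contributes at most $\pi(bMe^{-b/6})^{1/2}=o(1)$.

It remains to bound $\|\int_{t_1}^1\nabla_te_t\,dt\|_*$, where
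$$e_t(S)=\mathbb 1\{S\text{ rare}\}\Big(\frac{f(X)+h_t(S,X)}2-\nu_X(S)\Big).$$
For $t>t_1$ we have $u\rho\le2m/b\le1$. Propositions 2 and 3 give $\mathbb Ee_t(S_t)^2\le u\rho/4$. The remaining term is thus at most $\frac{\sqrt m}2\ln(2d/b)$, which proves the upper bound in (b).

From now on $\gamma>0$, so that $t_1\to\gamma/2>0$.

**Step 1: revealing a few more features has negligible effect.** Take $s$ and $T$ from Proposition A.2, with $T$ independent of everything else. Put
$$\omega=(T,X_T),\qquad\Sigma_\omega=\operatorname{Cov}(X\mid\omega),\qquad v_\omega=\operatorname{tr}\Sigma_\omega/d .$$
Then $\mathbb E\|\Sigma_\omega\|_F\le d^{3/4}$. Define $e_t'$ like $e_t$, but with $\nu_X(S\cup T)$ in place of $\nu_X(S)$.

The function $V$ is nonincreasing. Extend it by zero on $[1,\infty)$. Since $S_t\cup T$ has the law of $S_{t+s-st}$, orthogonality of martingale increments gives
$$d\,\mathbb E(e_t-e_t')(S_t)^2\le d\big(V(t)-V(t+s)\big)=:\Delta(t).$$
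By (6), $0\le\Delta\le m/t_1$ on $[t_1,1]$ and $\int_{t_1}^1\Delta\le sm/t_1\to0$. Thus $\int_{t_1}^1\Delta^2\to0$. Hölder's inequality with exponents $4$ and $4/3$ gives
$$\int_{t_1}^1\sqrt{\frac{\Delta(t)}{t(1-t)}}\,dt\to0 .$$
By (8), we may replace $e_t$ with $e_t'$.

Apply Proposition 3 with $\mathcal G$ generated by the sample, $S_t$, $T$ and $X_{S_t\cup T}$. Both $\omega$ and the event of rarity are $\mathcal G$-measurable. Therefore
$$\mathbb E[e_t'(S_t)^2\mid\omega]=\tfrac14\,\mathbb E\big[\mathbb 1\{S_t\text{ rare}\}(h_t-f(X))^2\mid\omega\big].\tag{10}$$
Fix $0<\eta<1/2$, and split the integral at
$$t_\omega=\min\{1,\gamma/(\mathsf H(v_\omega)+\eta)\},$$
which exceeds $t_1$ for large $d$.

**Step 2: slices below $t_\omega$.** Fix $t\in(0,1)$ and let $\mathcal E_t=\{t\le t_\omega,\ S_t\text{ rare}\}$. We show that $\Pr(\mathcal E_t)\to0$.

Choose $\delta>0$ with $-\log_2(1-\delta)\le\eta/4$, and put
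$$Q_i(y)=(1-\delta)\Pr(X_i=y\mid\omega)+\delta/2,\qquad L=-\sum_{i\in S_t}\log_2Q_i(X_i).$$
Concavity of $\mathsf H$ gives $\mathbb E[L\mid\omega]\le td(\mathsf H(v_\omega)+\eta/4)$. Each $\log_2Q_i(X_i)$ is affine in $X_i$, with coefficients bounded in terms of $\delta$. Conditioning on $X$ in the law of total variance gives
$$\operatorname{Var}(L\mid\omega)\le C_\delta\big(d+d\|\Sigma_\omega\|_F\big).$$
By the Chebyshev and Markov inequalities, with probability $1-o(1)$,
$$L\le td(\mathsf H(v_\omega)+\eta/2)\quad\text{and}\quad|T|\le td\eta/4 .$$
If also $t\le t_\omega$, then $L\le d(\gamma-t\eta/2)$.

For each value of $(S_t,T,X_T)$, at most $2^{d(\gamma-t\eta/2)}$ patterns on $S_t$ satisfy this last inequality, because $\prod_{i\in S_t} Q_i$ is a probability distribution. Take the union over the values of $X_T$. When $|T|\le td\eta/4$, this gives a set of at most $2^{d(\gamma-t\eta/4)}$ patterns that depends only on $(S_t,T)$. Proposition A.1 now yields
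$$\Pr(\mathcal E_t)\le o(1)+M2^{d(\gamma-t\eta/4)}/n\to0 .$$

For $t>t_1$, Proposition 2 and Cauchy–Schwarz then give
$$d\,\mathbb E\big[\mathbb 1_{\mathcal E_t}(h_t-f(X))^2\big]\le2m\,t^{-3/2}\Pr(\mathcal E_t)^{1/2}+2d(u\rho)^2\to0 .$$
Apply (8) and (10) to the games $\mathbb 1\{t\le t_\omega\}e_t'$. The integrands tend to zero and are bounded by $\sqrt m/(2t_1)$. By dominated convergence, these slices contribute $o(1)$.

**Step 3: slices above $t_\omega$.** By (10) and Proposition 2, for $t>t_1$,
$$\frac{d\,\mathbb E[e_t'(S_t)^2\mid\omega]}{t(1-t)}\le\frac{d\,\mathbb E[\|G(X)\|_2^2\mid\omega]+m\rho/t_1}{4t^2}.$$
Use (8) conditionally on $\omega$, and apply Proposition A.3 to the conditional law of $X$. The factor $\ln(1/t_\omega)$ is bounded, and $\mathbb E\|\Sigma_\omega\|_F/d\to0$. Hence
$$\Big\|\int_{t_\omega}^1\nabla_te_t'\,dt\Big\|_*^2\le\frac m4\,\mathbb E\Big[e^{-mv_\omega}\Big(\ln_+\frac{\mathsf H(v_\omega)+\eta}{\gamma}\Big)^2\Big]+o(1).$$
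Bound the expectation by the maximum over $v\in[0,1]$. Letting $d\to\infty$ and then $\eta\to0$ proves the upper bound in (a). $\square$

### A.3 Proof of Proposition 6

By (4), $C_0=\sqrt{a\rho}\,(1+\rho)^{-d/2}(1+\rho c^2)^{-(d-a)/2}$. Put
$$C_1=C_0\,\mathbb E\prod_{i\notin A}(1+\rho cX_i)=C_0(1+\rho c^2)^{d-a},\qquad K_d=\sqrt{d/a}\,C_1 .$$
Then $K_d\to\sqrt m\,e^{-m(1-(1-\alpha)c^2)/2}$, which is the stated limit.

Write $\sigma=\sum_{i\in A}X_i$. The variable $\sigma+\sum_{i\in A}X_i\zeta_i$ is a function of $(S_t,X_{S_t})$, so it is orthogonal to $\nu_X^0(S_t)-f_0(X)$. Therefore
$$\begin{aligned}(1-t)\,\mathbb E\sum_{i\in A}X_i(\nabla_t\nu_X^0)_i&=\mathbb E\Big[\big(\nu_X^0(S_t)-f_0(X)\big)\sum_{i\in A}X_i\zeta_i\Big]\\&=\mathbb E\operatorname{Cov}\big(f_0(X),\sigma\mid S_t,X_{S_t}\big)\\&=\frac{C_1}a\,\mathbb E\operatorname{Var}(\sigma\mid S_t,X_{S_t}).\end{aligned}$$
The last step uses the independence of $X_A$ and $X_{A^c}$.

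We use the van Trees inequality [16]. For a smooth one-parameter model on an interval, with an absolutely continuous prior density vanishing at the endpoints, the Bayes mean squared error is at least the reciprocal of the prior's Fisher information plus the average Fisher information of the data. Our prior has information $I=\pi^2/\tau^2$. One sign with mean $z$ has information $1/(1-z^2)\le1/(1-\tau^2)$.

For fixed $S$ with $|S\cap A|=j$, this gives $\mathbb E\operatorname{Var}(Z\mid X_S)\ge(1-\tau^2)/(j+I)$. Consequently,
$$\mathbb E\operatorname{Var}(\sigma\mid X_S)=(a-j)\,\mathbb E(1-Z^2)+(a-j)^2\,\mathbb E\operatorname{Var}(Z\mid X_S)\ge(1-\tau^2)\frac{a(a-j)}{j+I}.$$
The last expression is convex in $j$, and $\mathbb E|S_t\cap A|=ta$. Jensen's inequality gives
$$\mathbb E\sum_{i\in A}X_i(\nabla_t\nu_X^0)_i\ge(1-\tau^2)\,C_1\,\frac{a}{ta+I}.$$
Integrate over $[t_0,1]$ and use $\|y\|_A\ge\sqrt{d/a}\sum_{i\in A}X_iy_i$. $\square$

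### A.4 Proof of Theorem 4: lower bounds

There is nothing to prove for $\gamma=1$. Otherwise, fix $v\in(0,1]$ with $\mathsf H(v)>\gamma$, and fix $\alpha\in(0,1]$. Put $H=\alpha+(1-\alpha)\mathsf H(v)$, and take $\tau>0$ so small that $(1+\tau)\gamma<H-5\tau$. Use $f_0$ and $P_0$ from Section 3.1. Constants may depend on these fixed parameters.

Let $N=\lceil n^{1+\tau}\rceil$. Draw $Y_1,\dots,Y_N$ independently from $P_0$, and set
$$P=\frac12P_0+\frac1{2N}\sum_{j=1}^N\delta_{Y_j},\qquad t_-=\frac{\log_2N}{d(H+5\tau)},\qquad t_+=\frac{\log_2N}{d(H-5\tau)}.$$
Then $t_\pm d\to\infty$, and $t_+$ is eventually bounded away from $1$. We bound the risk averaged over this random $P$.

Generate each draw from $P$ using its own fair coin, its own uniform index in $\{1,\dots,N\}$ and its own fresh point from $P_0$. For the query, call the coin $B$ and the index $J$. Thus $X=Y_J$ if $B=1$, and $X$ is the fresh point if $B=0$. Unconditionally, $X\sim P_0$. Given $(X,B,J)$, the atoms not used as $X$ are independent draws from $P_0$.

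Steps 1–3 are a random-coding argument, with soft covering [17] below the threshold and unique decoding above it.

**Step 1: probabilities of patterns.** Let $p_t$ be the $P_0$-probability of the observed pattern $X_{S_t}$. A pattern on $j$ coordinates of $A$ has probability between $2^{-j}(1-\tau)^j$ and $2^{-j}(1+\tau)^j$. Hence $-\log_2p_t$ lies between the two sums
$$|S_t\cap A|-\sum_{i\in S_t\setminus A}\log_2\frac{1+cX_i}2\ \pm\ 2\tau|S_t| .$$
Each is a sum of independent bounded variables, with total variance $O(td)$ and mean within $t$ of $td(H\pm2\tau)$. Bernstein's inequality gives $c_1>0$ such that, for large $d$ and all $t$,
$$\Pr\big(|\log_2p_t+tdH|>4\tau td\big)\le2e^{-c_1td}.\tag{11}$$

Let $\mathcal M$ index the atoms that agree with $X$ on $S_t$. Under $P$,
$$\nu_X(S_t)=\frac{Np_t\,\nu_X^0(S_t)+\sum_{j\in\mathcal M}f_0(Y_j)}{Np_t+|\mathcal M|}.\tag{12}$$

**Step 2: small coalitions.** Let $t\le t_-$, and couple the coalitions so that $S_t\subseteq S_{t_-}$. By (11), $Np_t\ge2^{\tau t_-d}$ except with probability $2e^{-c_1t_-d}$.

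By (12), the numerator of $\nu_X(S_t)-\nu_X^0(S_t)$ is $\sum_{j\in\mathcal M}(f_0(Y_j)-\nu_X^0(S_t))$. Condition on $(X,B,J,S_t)$. The atoms not used as $X$ contribute independent centred terms, with total variance at most $Np_t$. There is at most one other term, of size at most $2$. The conditional mean square of the difference is therefore at most $(Np_t+4)/(Np_t)^2$. The difference is also at most $2$ in absolute value. So, for some $c_2>0$,
$$\mathbb E\big(\nu_X(S_t)-\nu_X^0(S_t)\big)^2\le Ce^{-c_2t_-d}.\tag{13}$$

**Step 3: large coalitions.** Let $t\ge t_+$. By (11), $Np_t\le2^{-\tau td}$ except with probability $2e^{-c_1td}$. The conditional probability that some atom not used as $X$ matches is at most $Np_t$.

Suppose that none matches. Then (12) equals $\nu_X^0(S_t)$ if $B=0$, and it is within $2Np_t$ of $f_0(X)$ if $B=1$. After decreasing $c_2$ if necessary,
$$\mathbb E\big(\nu_X(S_t)-(1-B)\nu_X^0(S_t)-Bf_0(X)\big)^2\le Ce^{-c_2td}.\tag{14}$$

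**Step 4: the Shapley vector.** Put
$$W_-=\int_0^{t_-}\nabla_t\nu_X^0\,dt,\qquad W_+=\int_{t_+}^1\nabla_t\nu_X^0\,dt .$$
Both are functions of $X$ alone. By (8) and (9), the error (13) contributes $O(\sqrt{t_-d}\,e^{-c_2t_-d/2})=o(1)$. Splitting at $t=1/2$, the error (14) contributes
$$O\Big(\int_{t_+d}^\infty y^{-1/2}e^{-c_2y/2}\,dy+\sqrt d\,e^{-c_2d/4}\Big)=o(1).$$
On $[t_-,t_+]$, apply (6) to each realisation of $P$ to get $\|\nabla_t\nu_X\|_*=\|\nabla_t(\nu_X-f_0(X))\|_*\le\sqrt m/t$. Altogether,
$$\big\|\phi(\nu_X)-W_--(1-B)W_+\big\|_*\le\sqrt m\,\ln\frac{H+5\tau}{H-5\tau}+o(1).\tag{15}$$

**Step 5: the coin is hidden.** With probability at least $1-n/N=1-o(1)$, the index $J$ differs from all $n$ sample indices. Given this event, the sample, $X$ and $B$ are mutually independent, $B$ is fair and $X\sim P_0$. For any estimator, the triangle inequality then gives
$$\mathbb E\|\hat\phi-W_--(1-B)W_+\|_A\ge\tfrac12(1-n/N)\,\mathbb E\|W_+\|_A .$$
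Combine this with (15) and Proposition 6, using $t_+a\to\infty$:
$$\sup_P\mathbb E\|\hat\phi-\phi(\nu_X)\|_A\ge\frac{1-\tau^2-o(1)}2\,K_d\,\ln\frac1{t_+}-\sqrt m\,\ln\frac{H+5\tau}{H-5\tau}-o(1).\tag{16}$$
Since $\mathbb E\|\cdot\|_A\le\|\cdot\|_*$, the right side also bounds $\mathcal R_{n,d}$ from below.

If $\gamma>0$, then $t_+\to(1+\tau)\gamma/(H-5\tau)$. Let $d\to\infty$, then $\tau\to0$, then $\alpha\to0$. The bound becomes $\frac{\sqrt m}2e^{-mv/2}\ln(\mathsf H(v)/\gamma)$. Maximising over $v$ proves (a).

If $\gamma=0$, then $\ln(1/t_+)=\ln(d/b)+O(1)$. Divide (16) by $\ln(d/b)$ and let $d\to\infty$. Letting $\tau\to0$ and then $\alpha,v\to0$ proves (b). $\square$

### A.5 Proof of Corollary 5

Put $\Lambda=\ln(1/\gamma)$, and suppose that $0<\Lambda\le1/(m\ln2)$. By (2), $\ln\mathsf H(v)\le-(1-v)/(2\ln2)$. Hence
$$\ln_+\frac{\mathsf H(v)}\gamma\le\Lambda\exp\Big(-\frac{1-v}{2\Lambda\ln2}\Big)\le\Lambda e^{-m(1-v)/2}.$$
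The maximum in (1) is thus attained at $v=1$, and $\Psi_m(\gamma)=\frac{\sqrt m}2e^{-m/2}\ln(1/\gamma)$. This function is strictly decreasing, and the assumption on $\varepsilon$ places the solution of $\Psi_m(\gamma)=\varepsilon$ in the interior of this range. Since the risk is nonincreasing in $n$, Theorem 4(a) gives the exponent.

For the variants, the upper bound still applies because $\mathbb E\|\cdot\|_1\le\|\cdot\|_*$. For the lower bound, take $\alpha=v=1$ in (16) and let $\tau\to0$. Then $\|\cdot\|_A=\|\cdot\|_1$, the model $f_0$ is a positive multiple of $\sum_ix_i$, and the bound tends to $\frac{\sqrt m}2e^{-m/2}\ln(1/\gamma)$. $\square$

### A.6 Proof of Theorem 7

**Lower bound.** Take $P_0$ and $f_0$ from Section 3.1. Extend $f_0$ to $[-1,1]^d$ with unit norm; the extension is continuous. Let $N=nd$. Choose distinct $s_1,\dots,s_N\in(0,1]$ so close to $1$ that $|f_0(s_jy)-f_0(y)|\le1/d$ for all $j$ and all $y\in\{-1,1\}^d$.

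Draw independent fair coins $B_j$ and points $Y_j\sim P_0$. A draw from $P$ picks $j$ uniformly. It returns $s_jY_j$ if $B_j=1$, and otherwise returns $s_j$ times a fresh point from $P_0$.

Write the query as $X=s_JY$ with $Y\in\{-1,1\}^d$. Every coordinate of $X$ reveals $J$. For nonempty $S$, the value $\nu_X(S)$ is therefore within $1/d$ of
$$(1-B_J)\nu_Y^0(S)+B_Jf_0(Y).$$
For $S=\varnothing$, the two differ by at most $2$. Each Shapley value then differs by at most $4/d$, so
$$\|\phi(\nu_X)-(1-B_J)\phi(\nu_Y^0)\|_A\le4 .$$

With probability at least $1-1/d$, no sample point uses the index $J$. Given this event, $Y\sim P_0$, and $B_J$ is fair and independent of the pair formed by the sample and $X$. The triangle inequality and Proposition 6 with $t_0=0$ give
$$\mathcal R_{n,d}([-1,1]^d)\ge\tfrac12(1-1/d)(1-\tau^2)K_d\ln(1+a/I)-4 .$$
The right side does not depend on $n$. Divide by $\ln d$, let $d\to\infty$, and then let $\alpha,v,\tau\to0$.

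**Upper bound.** We now use (5) with $\psi_\circ=e^{m/2d}\psi_0$, where $\psi_0$ is the feature vector of the point $0$. Fix $x$, and put
$$\bar\rho=e^{m/d}-1\le2/d,\qquad\delta_i=\psi_{x_i}-\psi_\circ,\qquad\beta_i=e^{m(1-x_i^2)/2d}-1\ge0 .$$
Then $\langle\delta_i,\psi_{x_i}\rangle=-\beta_i$ and $\|\delta_i\|^2=\bar\rho-2\beta_i$. In particular, $\beta_i\le\bar\rho/2$ and $\sum_i\beta_i\le1$.

Let $\delta_U=\bigotimes_{i\in U}\delta_i\otimes\bigotimes_{i\notin U}\psi_{x_i}$ and $w_j=\sum_{|U|=j}\langle f,\delta_U\rangle^2$. As in Proposition 2,
$$\mathbb E(h_t-f(x))^2=\sum_{j\ge1}u^jw_j .$$
The Gram matrix of the $\delta_{\{i\}}$ has diagonal entries $\bar\rho-2\beta_i$ and off-diagonal entries $\beta_i\beta_j$. Its entries are nonnegative and its row sums are at most $\bar\rho$. Hence $w_1\le\bar\rho$.

For the other terms, put $u_0=1/(2\bar\rho)$. Then
$$\sum_{j\ge0}u_0^jw_j=\Big\langle f,\ \bigotimes_i\big(\psi_{x_i}\psi_{x_i}^*+u_0\delta_i\delta_i^*\big)f\Big\rangle .$$
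The top eigenvalue $\lambda\ge1$ of the $i$th factor satisfies $(\lambda-1)(\lambda-u_0\|\delta_i\|^2)=u_0\beta_i^2$. Since $u_0\|\delta_i\|^2\le1/2$, we get $\lambda\le1+2u_0\beta_i^2\le1+\bar\rho/4$. The sum is therefore at most $e^{d\bar\rho/4}<2$. For $t\ge2\bar\rho$ we have $u\le u_0$, and so
$$\mathbb E(h_t-f(x))^2\le u\bar\rho+2(u/u_0)^2=u\bar\rho\,(1+8u\bar\rho).$$

For $d>4$, define $\hat\phi(x)=\frac12\int_{2\bar\rho}^1\nabla_th_t(\cdot,x)\,dt$, which does not use the sample. Its slices are those of the midpoint $(f(x)+h_t)/2$. Apply (8), using $|\nu_X|\le1$ below $2\bar\rho$ and Proposition 3 above it:
$$\|\hat\phi-\phi(\nu_X)\|_*\le\pi\sqrt{2d\bar\rho}+\int_{2\bar\rho}^1\frac{\sqrt{d\bar\rho}}{2t}\Big(1+\frac{4\bar\rho}t\Big)dt=\frac{\sqrt m}2\ln d+O(1).\qquad\square$$
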